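# Dual No Free Lunch and Algorithm Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of deterministic non-repeating search algorithms is called impartial if, for every performance measure, its average performance on a function is unchanged when the function is permuted. For functions from $N$ points to $q\ge2$ values, the $N!$ permutations of any one algorithm form such a family. This paper determines how small an impartial family can be. Let $L$ be the least common multiple of the sizes of the permutation classes of functions. When $N\ge Cq$, for an absolute constant $C$, it is proven that an impartial family of $M$ algorithms (repetition allowed) exists if and only if $L$ divides $M$, and that one of size $L$ exists without repetition. For all $N$ and $q$, the minimum size is within an absolute constant factor of $L$. For fixed $q$, the minimum is $\exp\big((1+\frac12+\cdots+\frac1{q-1}+o(1))N\big)$. The algorithms used are adaptive, and no efficient construction is claimed.

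## 1 Introduction

The No Free Lunch theorem says that averaging over functions erases the differences between search algorithms [15]. Schumacher, Vose and Whitley [12] showed that a set of functions has this effect exactly when it is closed under permutation. Their proof uses a duality, $V(\sigma A,f)=V(A,\sigma f)$, between permuting an algorithm and permuting a function. They observed that duality also lets the averaging be done on the other side. Over the class $[A]$ of all permutations of an algorithm $A$, a function cannot be told from any of its permutations.

That observation is the dual of one half of their theorem, and it raises the question of the other half. Must a family of algorithms with this property be closed under permutation? If not, how small can it be? Equivalently, how many equally likely deterministic algorithms are needed to reproduce exactly the performance of random search on every function?

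Later refinements have weighted the functions [7], or fixed a few algorithms and sought sets of functions on which they tie [14]. The dual question does not appear to have been considered. Its closest relatives concern permutations, which correspond to algorithms that ignore the values they see. Uniformly homogeneous sets of permutations are studied in [3] and [11], and [3] attains a divisibility lower bound for particular parameters. The general existence theorem of Kuperberg, Lovett and Peled [9] requires a size of at least the sixth power of the dimension of the constraints, which here is at least $q^{6N-o(N)}$ for fixed $q$. For min-wise independence, a different condition, the lower bound $\operatorname{lcm}(1,\dots,N)$ of [4] is attained in [13].

This paper shows that when the domain is at least a constant times as large as the codomain, divisibility is the only restriction on the size of the family. Permutation closure is therefore far from necessary. For Boolean functions on a large domain, the smallest family has exactly $\operatorname{lcm}(1,\dots,N+1)/(N+1)$ members instead of $N!$. Consequences for description length are drawn at the end.

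## 2 A Framework for Families of Algorithms

### 2.1 Definitions

Let $\mathcal X=\{1,\dots,N\}$ and $\mathcal Y=\{1,\dots,q\}$, with $q\ge2$. An *algorithm* specifies, for each sequence $v$ of fewer than $N$ observed values, a point not yet visited. Its *performance vector* $V(A,f)$ is the sequence of all $N$ values it observes on $f:\mathcal X\to\mathcal Y$. The class of permutations of $f$ is written $[f]$. For each $A$ and each $v\in\mathcal Y^N$, exactly one $f$ satisfies $V(A,f)=v$, and $v$ is a rearrangement of the values of that $f$.

A *family* is a nonempty finite list of algorithms. Define it to be *impartial* if, whenever $g\in[f]$, the performance vectors of its members on $f$ and on $g$ agree with multiplicity. This is the same as requiring every performance measure to have equal averages on $f$ and $g$. Put

$$L=L_q(N)=\operatorname{lcm}\{|[f]|:f\in\mathcal Y^{\mathcal X}\}.$$

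### 2.2 Dual No Free Lunch

**LEMMA 1:** A family of size $M$ is impartial if and only if, on every $f$, it produces each rearrangement of the values of $f$ exactly $M/|[f]|$ times. In particular, $L$ divides the size of every impartial family.

*Proof:* Each member produces a given rearrangement $v$ on exactly one function in $[f]$. If the family is impartial, these $M$ occurrences of $v$ are shared equally among the functions in $[f]$. The converse is immediate. □

Let $\Lambda(x)=\operatorname{lcm}(1,\dots,\lfloor x\rfloor)$ and $H_n=1+\frac12+\cdots+\frac1n$. The numbers $|[f]|$ are the multinomial coefficients with $q$ parts, and Gaudron and Rémond [6, Théorème 8.1] proved that

$$L_q(N)=\prod_{i=1}^{q-1}\frac{\Lambda((N+q-1)/i)}{N+i}.\tag{1}$$

**LEMMA 2:** Uniformly for $r=N/q\ge4$,

$$\ln L=N\big(H_{q-1}+O(1/\ln r)\big).$$

Moreover, $L_{q+1}(N)\le\Lambda(N/q+1)\,L_q(N)$ for all $N$ and $q$.

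*Proof:* The prime number theorem gives $\ln\Lambda(x)=x+O(x/\ln^2x)$. In (1), the indices $i$ with $(N+q-1)/i\in[2^j,2^{j+1})$ contribute a total error of $O(N/j^2)$, and $j\ge\log_2r-1$. These errors sum to $O(N/\ln r)$. The main term is $NH_{q-1}$ plus

$$(q-1)H_{q-1}-\sum_{i<q}\ln(N+i)=O(q\ln r),$$

which is also $O(N/\ln r)$.

For the second claim, $\Lambda((N+q)/i)/\Lambda((N+q-1)/i)$ equals $p$ if $(N+q)/i$ is a power of a prime $p$, and equals 1 otherwise. The product of these ratios over all $i\ge1$ is $N+q$. Now compare (1) for $q$ and $q+1$. □

### 2.3 Families as Flows

A *word* is a map from $\mathcal X$ to the ordered alphabet $1<\cdots<q<*<{?}$. Its *content* is its multiset of letters. A *state* is a word without $?$, and its stars mark the unvisited points. A *step* $(\rho,x)$ is the word obtained from a state $\rho$ by changing the star at $x$ to $?$. It records that $x$ is visited next.

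A *vector* is a formal real combination of words having one content. Its *mass* is the sum of its coefficients. It is *uniform* if all words with that content have the same coefficient. Inequalities and floors are taken coefficientwise. For $a\in\mathcal Y\cup\{*\}$, let $\partial_a$ be the linear map that replaces $?$ by $a$. For a state with $k\ge1$ stars, put

$$U\rho=\frac1k\sum_{x:\,\rho(x)=*}(\rho,x),$$

and extend linearly. Thus $U$ is one step of random search.

The *table* of a word $\omega$ against $f$ consists of the numbers $|\{x:f(x)=y,\ \omega(x)=a\}|$. The *profile* of a vector lists, for each $f$ and each table, the sum of the coefficients of the words having that table against $f$. Vectors with equal profiles are *congruent*, written $c\sim c'$. A vector congruent to a uniform one is *balanced*. Four facts will be used.

**P1:** The maps $\partial_a$ and $U$ preserve mass, uniformity and congruence. For congruence, note that the table of a step determines the table of its image under $\partial_a$. Likewise, the table of a state determines how many of its steps have each table.

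**P2:** Tensor products of vectors on disjoint sets of points respect congruence, because tables add.

**P3:** If $L$ divides $M$, a balanced vector of mass $M$ has an integral profile. Indeed, the proportion of words having a given table against $f$ is the probability that one fixed word has that table against a random member of $[f]$. This is a multiple of $1/|[f]|$.

**P4:** A balanced vector whose words have at most $q$ distinct letters is uniform. Each such word is the only one with its table against a function having the same level sets.

Define a *flow* of mass $M$ to be a system of nonnegative state vectors $c_v$ (for $|v|\le N$) and step vectors $\varphi_v$ (for $|v|<N$), indexed by sequences $v$ of values. The vector $c_\emptyset$ must be $M$ times the all-star state, and

$$\partial_*\varphi_v=c_v,\qquad \partial_y\varphi_v=c_{vy}\quad(y\in\mathcal Y).$$

A flow is balanced, or integral, if all its vectors are. It is *spread* if $\varphi_v\le3Uc_v$ for every constant sequence $v$.

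**LEMMA 3:** A balanced integral flow of mass $M$ yields an impartial family of size $M$. If the flow is also spread, $M=L$, and $N$ exceeds an absolute constant, the members can be chosen distinct.

*Proof:* Define $M$ algorithms one level at a time. After observing $v$, exactly $c_v(\rho)$ of them are in state $\rho$. Send $\varphi_v(\rho,x)$ of these to $x$. When $|v|=N$, the coefficient $c_v(f)$ counts the members with $V(A,f)=v$. By P4 it equals $M/|[f]|$ whenever $v$ rearranges the values of $f$, so Lemma 1 applies.

Now make each assignment uniformly at random, subject to the prescribed counts. For constant $v$, two members in the same state with $k$ stars go to the same point with probability at most $3/k$. Given the first assignment, the subtrees belonging to the $q$ possible first values are independent. Two given members therefore coincide with probability at most $(3^N/(N-1)!)^q$.

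For $q=2$, Lemma 2 gives $L=e^{O(N)}$. For $q\ge3$, use $L\le N!$. In both cases $L^2(3^N/(N-1)!)^q<1$ for large $N$. □

## 3 Rounding with Three or More Values

Random search is a balanced flow, and the task is to round it to integers. The tools are antisymmetrizers and words without long decreasing subsequences. Both are classical in invariant theory [5], [1], and local relations of this kind also underlie [9]. The next lemma holds for all $q\ge2$.

**LEMMA 4:** For each content of steps there is a set of vectors, called *switches*, with the following properties.

(a) Each switch $s$ has at most $2(q+1)!$ nonzero coefficients, all $\pm1$, and satisfies $s\sim0$ and $\partial_*s=0$.

(b) Each step occurs in at most $D=N\binom N{q+1}$ switches.

(c) If $\varphi$ has an integral profile and $\partial_*\varphi$ is integral, then $\varphi=\chi+\sum_s\alpha_ss$, where $\chi$ is integral and $0\le\alpha_s<1$.

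*Proof:* Suppose a word $\omega$ has distinct letters on a set $I$ of $q+1$ points. Define the *trade*

$$[\omega;I]=\sum_{\pi\in\operatorname{Sym}(I)}\operatorname{sgn}(\pi)\,\pi\omega.$$

Any $f$ takes the same value at two points of $I$. Transposing those points pairs terms with equal tables and opposite signs, so $[\omega;I]\sim0$.

Call a word *reduced* if it has no strictly decreasing subsequence of length $q+1$. Switches are attached to steps in two ways.

* Suppose the state $\rho$ is not reduced. Fix the set $I$ of positions of one such subsequence. Its first position $x_0$ holds a star. To each step $(\rho,x)$ with $x\ne x_0$, attach $[(\rho,x);I]-[(\rho,x_0);I]$. The map $\partial_*$ sends both trades to $[\rho;I]$.
* Suppose $\rho$ is reduced but $(\rho,x)$ is not. A decreasing subsequence of length $q+1$ must begin with $?,*$, at positions $x<x'$. Fix one, with position set $I$, and attach $[(\rho,x);I]$. The map $\partial_*$ cancels its terms in pairs.

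This gives (a). The switch attached to $(\rho,x)$ has coefficient 1 there. Its only other term with state $\rho$ is $(\rho,x_0)$ in the first case and $(\rho,x')$ in the second. All remaining terms have lexicographically smaller states.

A given step lies in at most $\binom N{q+1}$ trades, up to sign. A switch using a given trade is attached to a step of the largest state in that trade, so there are at most $N$ such switches. This gives (b).

For (c), go through the states in decreasing lexicographic order, and through the stars of each state from left to right. At each step having a switch, subtract that switch times the fractional part of the current coefficient. No later subtraction changes that coefficient. Let $\chi$ be the result. Since $\partial_*\chi=\partial_*\varphi$ is integral, the coefficients at the exceptional steps $(\rho,x_0)$ are integers too. Hence $\chi$ is integral on all non-reduced steps.

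Let $\omega$ be a reduced step, and let $f(x)\in\mathcal Y$ be the length of its longest strictly decreasing subsequence ending at $x$. Then $\omega$ is weakly increasing on each level set of $f$. It is therefore the lexicographically least word with its table against $f$. The corresponding entry of the profile, an integer, is $\chi(\omega)$ plus a sum of coefficients of larger words. Downward induction shows that $\chi(\omega)$ is an integer. □

**LEMMA 5:** There is an absolute constant $C_1$ such that, for $q\ge3$ and $N\ge C_1q$, every positive multiple $M$ of $L$ is the mass of a balanced, integral, spread flow.

*Proof:* The difference $H_{q-1}-\ln(q+1)$ increases with $q$, and exceeds $0.11$ at $q=3$. Also $\ln(2N^2D)=o(N)$ as $N/q\to\infty$, uniformly in $q$. By Lemma 2, a suitable $C_1$ gives

$$M\ge2N^2D(q+1)^N.$$

Every coefficient of a uniform step vector of mass $M$ is then at least $2ND$.

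Assume inductively that $c_v$ is balanced, integral, and at least $1-|v|/(2N)$ times the uniform vector of mass $M$. By P1 and P3, Lemma 4(c) applies to $Uc_v$. Take $\varphi_v$ to be the resulting integral vector. It is balanced, satisfies $\partial_*\varphi_v=c_v$, and differs from $Uc_v$ by at most $D$ in each coefficient.

Thus $\varphi_v$ is at least $1-(|v|+1)/(2N)$ times uniform, and $\varphi_v\le2Uc_v$. By P1, the hypothesis passes to $c_{vy}=\partial_y\varphi_v$. □

## 4 Rounding with Two Values

Throughout this section $q=2$. The preceding argument fails because there can be $3^{N-o(N)}$ states of one content, while $L=e^{N+o(N)}$. Most states must be empty.

The remedy is to keep about $2^N$ carefully chosen states heavily occupied, and to move all rounding errors onto them. This is a form of the absorption method of design theory (see [8]). It succeeds because $2<e$.

For distinct stars $x,x'$ of $\rho$, define the *move* $\Delta(\rho,x,x')=(\rho,x)-(\rho,x')$.

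### 4.1 Vector Balancing

Banaszczyk's theorem [2] implies that any finite list of vectors in $\mathbb R^n$, each of Euclidean norm at most 1, has a signed sum with maximum norm $O(\sqrt{\ln 2n})$. The following consequence uses the halving argument of [10].

**LEMMA 6:** Let $E_1,\dots,E_r$ be finite subsets of the Euclidean unit ball of $\mathbb R^n$, and let $p_i$ lie in the convex hull of $E_i$. There are $e_i\in E_i$ such that $\|\sum_i(e_i-p_i)\|_\infty=O(\sqrt{\ln2n})$.

*Proof:* By approximation, suppose each $p_i$ is the average of a list of $2^j$ members of $E_i$. Pair off each list, and apply Banaszczyk's theorem to the half-differences of all the pairs. The signs select one member from each pair. Passing to the selected members changes the sum of the averages by $O(2^{-j}\sqrt{\ln2n})$. Repeat until each list has one member, and sum the geometric series. □

### 4.2 A Sparse Flow on a Block

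**LEMMA 7:** For every sufficiently large $b$ there are an integer $t\le2^bb^{O(1)}$ and a balanced flow $(\mu_u,\nu_u)$ of mass 1 on $b$ points with the following properties, where $\eta=1/(2b(b+1)t)$.

(a) Every nonzero coefficient is at least $\eta$.

(b) For each $u$ there is a list of states $\rho_1,\dots,\rho_t$ with $\mu_u\ge\eta\sum_j\rho_j$. Every state of the same content is congruent to an integer combination of the $\rho_j$. It is also congruent to a real combination of them whose coefficient vector has Euclidean norm at most 1.

*Proof:* The proof first samples $t$ orderings of the points, then adds weighted side runs that balance them exactly.

*Sampling.* Consider the profiles of all states, or of all moves, of one content. They have at most $d=2^b(b+1)^4$ entries, each $0$ or $\pm1$. The symmetric group acts linearly and transitively on them. Draw $g_0,\dots,g_n$ from these profiles, uniformly and independently.

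Suppose that $r$ of the $g_i$ are not integer combinations of the other samples. These $r$ vectors have distinct subset sums, so $2^r\le(2r+1)^d$. Hence $r=O(d\ln d)$.

Let $Q$ be the orthogonal projection onto the row space of the matrix with columns $g_i$. Its trace is at most $d$, so fewer than $2d$ indices have $Q_{ii}>1/2$. For every other index,

$$g_i=\sum_{j\ne i}\frac{Q_{ji}}{1-Q_{ii}}\,g_j,$$

and the squared norm of the coefficient vector is $Q_{ii}/(1-Q_{ii})\le1$.

Choose $n=O(d\ln d)$ sufficiently large. By exchangeability, with probability at least $1/2$, the vector $g_0$ is both an integer combination of $g_1,\dots,g_n$ and a real combination of norm at most 1. By transitivity, the same holds when $g_0$ is any fixed profile in the set.

Put $t=b^{12}n$ and $\varepsilon=b^{-5}$. Draw independent uniform orderings $\pi_1,\dots,\pi_t$ of the $b$ points. For $u$ of length $m$, let $\rho_j$ be the state reached by following $\pi_j$ and observing $u$. When $m<b$, let $x_j=\pi_j(m+1)$. The states $\rho_j$ are independent and uniform. When $m\le b-2$, so are the moves $\Delta(\rho_j,x_j,\pi_j(m+2))$.

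Divide the orderings into $b^{10}$ groups, each consisting of $b^2$ batches of size $n$. For a given $u$ and a given state or move, a group fails to supply the two representations with probability at most $2^{-b^2}$. There are only $e^{O(b)}$ cases, so with probability $1-o(1)$ no group ever fails. This gives the spanning assertions in (b). Averaging over the groups also represents every move with norm at most $\varepsilon$.

For $m\le b-2$, index the moves $\Delta_i=\Delta(\rho_j,x,x')$ by the triples $i=(j,x,x')$. For $\xi$ in the span of all moves, let $S\xi$ be the coefficient vector of least norm with $\sum_i(S\xi)_i\Delta_i\sim\xi$. The map $S$ is linear. By the preceding paragraph, with probability $1-o(1)$, for every $u$ it is defined and

$$\|S\Delta\|_2\le\varepsilon\quad\text{for every move }\Delta.\tag{2}$$

For a given $u$, both $S$ and the event (2) depend only on the first $m$ points of each ordering. Condition on these points, and suppose (2) holds. The matrix $P$ with columns $S\Delta_i$ is an orthogonal projection. It is symmetric, so its rows also have norm at most $\varepsilon$.

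The vectors $S((\rho_j,x_j)-U\rho_j)$ are independent with mean zero. Since $(\rho,x)-U\rho$ is an average of moves and zero, coordinate $i$ of the $j$th vector is at most $\beta_j=\max_{x,x'}|P_{i,(j,x,x')}|$ in absolute value. Here $\sum_j\beta_j^2\le\varepsilon^2$. Hoeffding's inequality bounds by $2e^{-b^2/2}$ the probability that this coordinate of their sum exceeds $b\varepsilon$ in absolute value. A union bound gives

$$\Big\|S\sum_j\big((\rho_j,x_j)-U\rho_j\big)\Big\|_\infty\le b\varepsilon\tag{3}$$

for all $u$, with probability $1-o(1)$. Fix orderings having all these properties.

*Balancing.* A flow of mass $(b+1)t$ is now built. At a sequence $u$ of length $m$, its state vector $c_u$ consists of $t$ *main runs*, in the states $\rho_j$ with weights $b+1-m$, together with *side runs* $p$, in states $\rho_p$ with weights $w_p\in[1/(2b),1]$. Initially there are no side runs.

Suppose $c_u$ is balanced and $m\le b-2$. By (2) and Lemma 6, next points $x_p$ can be chosen so that

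$$\Big\|S\sum_pw_p\big((\rho_p,x_p)-U\rho_p\big)\Big\|_\infty=O(\varepsilon\sqrt b).$$

Put

$$\xi=(b-m)\sum_j\big((\rho_j,x_j)-U\rho_j\big)+\sum_pw_p\big((\rho_p,x_p)-U\rho_p\big).$$

Together with (3), this gives $\|S\xi\|_\infty\le2b^2\varepsilon$. Take as the step vector

$$Uc_u+\xi-\sum_i(S\xi)_i\Delta_i=(b-m)\sum_j(\rho_j,x_j)+\sum_pw_p(\rho_p,x_p)+\Big[\sum_jU\rho_j-\sum_i(S\xi)_i\Delta_i\Big].$$

The left side shows that it is balanced and that $\partial_*$ sends it to $c_u$.

On the right side, the first two sums continue the existing runs. The bracket starts a new side run for each $j$ and each star of $\rho_j$. Each new weight is at least $1/b-4b^3\varepsilon\ge1/(2b)$. For fixed $j$ the new weights sum to 1, so each is at most 1.

When $m=b-1$ the step is forced, and the same description holds with no correction. Dividing the flow by $(b+1)t$ gives (a) and (b). □

### 4.3 Absorbing the Error

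**LEMMA 8:** For $q=2$ and all sufficiently large $N$, every positive multiple $M$ of $L$ is the mass of a balanced, integral, spread flow.

*Proof:* For each block size $b$, fix the data of Lemma 7. For each $u$, fix a basis of integer vectors for the rational subspace

$$\mathcal N_u=\Big\{a\in\mathbb R^t:\sum_ja_j\rho_j\sim0\Big\}.$$

Let $\Gamma(b)$ bound the sum of the maximum norms of the vectors in any one of these bases. Let $b$ tend to infinity with $N$ so slowly that $b\le\ln N$ and $\Gamma(b)\le N$.

*Frames.* A *frame* partitions $\mathcal X$ into $K=\lfloor(N-2)/b\rfloor$ blocks of size $b$ and between 2 and $b+1$ singletons. Blocks and singletons are both called *parts*. Each block is identified with $\{1,\dots,b\}$ in increasing order. A *cell* of the frame is the set of states with a prescribed content on each part. There are at most

$$W=(b+1)^{2K}3^{b+1}=e^{o(N)}$$

cells.

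Fix a state $\rho$ and two of its stars $x,x'$, and let $\Omega$ be the set of states with the content of $\rho$. In a random frame, both points are singletons with probability at least $2/N^2$. The cell of $\rho$ has fewer than $|\Omega|/(N^2W)$ elements with probability at most $1/N^2$. Since $N^23^N(1-N^{-2})^{N^4}<1$, there is a list of $F=N^4$ frames with the following property. For every $(\rho,x,x')$, some listed frame has $x,x'$ as singletons and places $\rho$ in a cell of size at least $|\Omega|/(N^2W)$.

*Tokens.* Initially give each listed frame $Z=2N^4W^2$ *tokens*. At a sequence $v$, a token $\tau$ carries a sequence $u_B$ of observed values for each part $B$ of its frame. All these sequences are initially empty. Put $\mu_\tau=\bigotimes_B\mu_{u_B}$, using the unique flow of mass 1 on each singleton. This vector is supported on a cell $O_\tau$. By P2, it is congruent to the uniform distribution on that cell.

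Tokens advance as follows. Let $k=N-|v|$. In each cell of each frame, discard fewer than $N$ tokens so that the number remaining is divisible by $k$. Direct a fraction $k_B/k$ of those remaining to the part $B$, where $k_B$ is the number of stars the cell has in $B$. For such a token, obtain $\nu_\tau$ from $\mu_\tau$ by replacing the factor $\mu_{u_B}$ with $\nu_{u_B}$. At $vy$, the token has $y$ appended to $u_B$, so its new state vector is $\partial_y\nu_\tau$.

Write $\mu$ for the sum of $\mu_\tau$ over all tokens at $v$. Write $\mu'$ and $\nu'$ for the sums of $\mu_\tau$ and $\nu_\tau$ over the tokens retained. The proportions $k_B/k$ are those of random search, so P2 gives

$$\partial_*\nu'=\mu',\qquad \nu'\sim U\mu'.\tag{4}$$

For the same reason, induction shows that at $v$ a cell $O\subseteq\Omega$ holds at most $Z|O|/|\Omega|$ tokens of its frame. A frame loses at most $N^2W$ tokens along any sequence. The cell therefore holds at least $Z|O|/|\Omega|-N^2W$ tokens. By the choice of frames and of $Z$:

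$$\text{for every }(\rho,x,x')\text{ at }v,\text{ some token }\tau\text{ has }\rho\in O_\tau\text{ and has }x,x'\text{ as singletons.}\tag{5}$$

*The induction.* Put $h=M/(3N^2FZ)$. Lemma 2 gives $h\ge e^{N-o(N)}$, while $\eta^{-K}\le2^{N+o(N)}$. Hence, for large $N$,

$$h\eta^K\ge4N^4.\tag{6}$$

The inductive hypothesis is that $c_v$ is balanced and integral, and that

$$c_v\ge2(N-|v|)\,h\mu.\tag{7}$$

This holds for the empty sequence. Given (7) with $|v|<N$, put $\lambda=2(N-|v|)-1$ and

$$\varphi=\lambda h\nu'+U(c_v-\lambda h\mu').$$

By (4), $\varphi$ is balanced and $\partial_*\varphi=c_v$. By (7), $\varphi\ge\lambda h\nu'+hU\mu$. Every nonzero coefficient of $h\nu'$ is at least $h\eta^K\ge1$. Therefore

$$\lfloor\varphi\rfloor\ge(\lambda-1)h\nu'+\lfloor hU\mu\rfloor.\tag{8}$$

The last term is the reserve that will absorb the rounding error.

*Coordinates on the reserve.* For a token $\tau$ and $J=(j_B)\in\{1,\dots,t\}^K$, let $\rho_{\tau,J}\in O_\tau$ be the state whose restriction to each block $B$ is entry $j_B$ of the list for $u_B$. Consider the real vector space with coordinates $(\tau,x,x',J)$, where $x,x'$ are distinct singletons that are stars in $O_\tau$. Its dimension is $e^{O(N)}$. Let $G$ be the linear map sending the corresponding unit vector to $\Delta(\rho_{\tau,J},x,x')$.

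Define linear maps $T$ and $T'$ from step vectors to this space. Given a step $(\rho,x)$, let $x'$ be the first star of $\rho$. If $x=x'$, both maps send the step to zero. Otherwise choose a token $\tau$ by (5). On each block, Lemma 7(b) supplies a real and an integer coefficient vector representing the restriction of $\rho$. Let $T(\rho,x)$ and $T'(\rho,x)$ be the tensor products of the real and of the integer vectors, respectively, placed in the coordinates $(\tau,x,x',\cdot)$.

Then $\|T(\rho,x)\|_2\le1$. By P2, $GT'(\rho,x)\sim(\rho,x)-(\rho,x')$. It follows that

$$GT'e\sim e\quad\text{whenever }\partial_*e=0.\tag{9}$$

Call an integer vector $z$ *local* if it is supported on one set of coordinates $(\tau,x,x',\cdot)$, and is there the tensor product of a chosen basis vector of $\mathcal N_{u_B}$ in one block with unit vectors in the other blocks. Local vectors satisfy $Gz\sim0$. At any coordinate, their absolute values sum to at most $K\Gamma(b)\le N^2$.

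On each block, the real and integer coefficient vectors differ by a member of $\mathcal N_{u_B}$. Replacing one tensor factor at a time shows that the image of $T-T'$ lies in the span of the local vectors.

*Two roundings.* By P3 and Lemma 4(c), $\varphi$ is an integral vector plus $\sum_s\alpha_ss$. Each switch has $\|Ts\|_2\le12$. Apply Lemma 6 to the sets $\{0,Ts/12\}$ in order to round every $\alpha_s$ to 0 or 1. The result is an integral vector $\chi$, possibly with negative coefficients, such that

$$\chi\sim\varphi,\qquad\partial_*\chi=c_v,\qquad\|T(\chi-\varphi)\|_\infty=O(\sqrt N).$$

Next, for each state $\rho$, the fractional parts of the numbers $\varphi(\rho,x)$ sum to an integer less than $N$. They form that many copies of a probability distribution on the steps of $\rho$. Use Lemma 6 to select one step from each copy, and add the selected steps to $\lfloor\varphi\rfloor$. The result is an integral vector $\psi$, possibly unbalanced, such that

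$$\lfloor\varphi\rfloor\le\psi\le\varphi+N,\qquad\partial_*\psi=c_v,\qquad\|T(\psi-\varphi)\|_\infty=O(\sqrt N).$$

*The correction.* Let $e=\chi-\psi$. It is integral, $\partial_*e=0$, and $\|Te\|_\infty=O(\sqrt N)$. Write $Te=T'e+\sum_z\beta_zz$, summing over local vectors, and put

$$a=T'e+\sum_z\lfloor\beta_z\rfloor z.$$

Then $a$ is integral and $\|a\|_\infty\le2N^2$. By (9), $Ga\sim e$. Define

$$\varphi_v=\psi+Ga.$$

This vector is integral and congruent to $\chi$, hence balanced. Since $Ga$ is a combination of moves, $\partial_*\varphi_v=c_v$.

By Lemma 7(b), at most $\eta^{-K}\mu_\tau(\rho)$ indices $J$ satisfy $\rho_{\tau,J}=\rho$. A point belongs to fewer than $2N$ ordered pairs of distinct points. Hence, by (6),

$$|Ga(\rho,x)|\le4N^3\eta^{-K}\mu(\rho)\le\frac{h\mu(\rho)}N\le h(U\mu)(\rho,x).$$

As $Ga$ is integral, (8) gives $\varphi_v\ge(\lambda-1)h\nu'\ge0$. Applying $\partial_y$ gives (7) for $vy$, and the induction is complete.

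It remains to check that the flow is spread. Suppose $v$ is constant. By P4, $c_v$ is uniform, with coefficient $c=M/|\Omega|\ge M/2^N\ge N^2$. Also by P4, each $\mu_\tau$ is uniform on its cell. The upper bound on token counts gives $h\mu(\rho)\le hFZ/|\Omega|=c/(3N^2)$. Therefore

$$\varphi_v(\rho,x)\le\frac ck+(\lambda+1)h\mu(\rho)+N\le\frac{3c}k.\qquad\square$$

## 5 Sharpening Dual No Free Lunch

Lemmas 1, 3, 5 and 8 together establish the main result.

**THEOREM ("Dual NFL"):** There is an absolute constant $C$ with the following property. For $q\ge2$ and $N\ge Cq$, an impartial family of $M\ge1$ algorithms exists if and only if $L_q(N)$ divides $M$. In this range there is an impartial set of exactly $L_q(N)$ distinct algorithms.

Outside this range, at most a constant factor is lost.

**COROLLARY:** There is an absolute constant $C'$ such that, for all $N\ge1$ and $q\ge2$, the smallest impartial family has size between $L_q(N)$ and $C'L_q(N)$.

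*Proof:* Only the upper bound for $N<Cq$ remains. Words have at most $q+2$ distinct letters, so the flow of uniform vectors of mass $L_{q+2}(N)$ is integral. Lemma 3 turns it into an impartial family. Two applications of Lemma 2 give $L_{q+2}(N)\le\Lambda(C+1)^2L_q(N)$. □

The even splitting in this last proof is in the spirit of the min-wise independent construction of [13]. For Boolean functions it needs $e^{(11/6+o(1))N}$ algorithms, against the $e^{(1+o(1))N}$ of the theorem.

Two extreme cases show what becomes of permutation closure. The class $[A]$ always has $N!$ members, since distinct permutations of $A$ visit the points in distinct orders on a constant function. When $q\ge N$, an injective function has $N!$ permutations, so $L=N!$ and $[A]$ is a smallest impartial family.

When $q=2$ and $N$ is large, the smallest impartial set has exactly

$$\frac{\operatorname{lcm}(1,\dots,N+1)}{N+1}$$

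members. It is too small to contain even one class $[A]$. Thus an equivalence class is the least unit over which No Free Lunch holds for functions [12], while the corresponding statement for algorithms is false.

## 6 Algorithm Description Length

In this section $q$ is fixed and $N\to\infty$. Lengths are measured in nats.

Naming a member of a smallest impartial family takes

$$\ln L=(H_{q-1}+o(1))N$$

nats. Naming a member of $[A]$ takes $(1+o(1))N\ln N$, and writing out a function takes $N\ln q$. The family itself adds only $O(\ln N)$ to a description, since it can be found from $N$ and $q$ by exhaustive search. Equivalently, for large $N$, one roll of a fair $M$-sided die can drive a search with exactly the performance distribution of random search, on every function, if and only if $L$ divides $M$.

The identities in [12] are stated both for average performance and for *sets* of performance vectors. On the side of algorithms, these two requirements have different costs.

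Suppose only the sets are required to agree on $f$ and its permutations. Every rearrangement of the values of $f$ must then occur on $f$, by the argument of Lemma 1. At least $\max_f|[f]|\ge q^N/(N+1)^q$ algorithms are therefore needed. Conversely, take $\lceil2Nq^N\ln q\rceil+1$ independent random orderings. They miss a given rearrangement on a given function with probability less than $q^{-2N}$, so some choice misses none. Agreement of sets thus costs $(\ln q+o(1))N$ nats.

Agreement of averages costs an additional $H_{q-1}-\ln q$ nats per point of the search space. This excess is $1-\ln2\approx0.307$ for Boolean functions, and it increases with $q$ to Euler's constant $0.577\ldots$. By the theorem, it is accounted for entirely by divisibility.

## 7 Conclusions

The duality of Schumacher, Vose and Whitley leads to the question of which families of algorithms treat all permutations of a function alike. For $N\ge Cq$, their possible sizes are shown to be exactly the multiples of $L_q(N)$. For all $N$ and $q$, the minimum size is determined up to an absolute constant factor. For fixed $q$, the description length of a member of a smallest family is asymptotically $H_{q-1}$ nats per point.

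Three questions are left open: whether $L_q(N)$ is also attained for $q<N<Cq$, whether it can be attained for large $N$ by algorithms that ignore the values they observe, and whether the members of a smallest family can be made to run efficiently.
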